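# Node-by-Node versus Edge-by-Edge Penalties for Regression with a Predictor Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph on the predictors can enter a penalized regression edge-by-edge, or node-by-node as in the SRIG method of Yu and Liu (2016). We ask which is better, comparing SRIG with all even convex edge-by-edge penalties at once when the graph has many components and few are active. The answer depends on the goal. For estimation under an orthonormal design, the exact risk constant of SRIG is the fractional domination number. No edge-by-edge penalty does better, and a tie occurs only on corona graphs. For prediction, standardized SRIG remains unbeaten in every decomposable Gaussian graphical model, however strong the correlations. For model selection, the order can reverse. On every connected graph containing a cycle of length at least four, edge-by-edge penalties can halve the signal strength needed by the Lasso, and can do no better. Equally weighted SRIG gains nothing on locally tree-like graphs. The limit of one half follows from a local extension of Ball's plank theorem.

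**Keywords:** Domination number; Graph; Lasso; Model selection; Plank theorem; Prediction

## 1 Introduction

High dimensional linear regression is usually carried out with a sparsity penalty such as the Lasso (Tibshirani (1996)). When the predictors are linked by a graph, most methods add one penalty term for each edge. For example, OSCAR (Bondell and Reich (2008)) and GOSCAR (Yang et al. (2012)) use pairwise $l_\infty$ norms, and Pan et al. (2010) use weighted pairwise $l_\gamma$ norms. GRACE (Li and Li (2008)) and GFlasso (Kim and Xing (2009)) penalize pairwise differences. Yu and Liu (2016) argued that the edges at a node should act jointly. Their SRIG method is the latent group Lasso (Obozinski et al. (2011)) with neighborhoods as groups, and they supported its advantage by simulation and data analysis.

The theory of SRIG and its relatives consists mainly of upper bounds and sufficient conditions (Percival (2012); Stephenson et al. (2019); Li et al. (2021)). Such results cannot rank the two approaches. Sharper comparisons exist for particular methods. Lounici et al. (2011) separated the group Lasso from the Lasso, and Negahban and Wainwright (2011) found sharp support recovery thresholds for the $l_\infty$ penalty on disjoint pairs. Zhang et al. (2017) proved lower bounds for coordinate-separable penalties, and Traonmilin et al. (2021) studied optimal convex penalties under restricted isometry criteria. To our knowledge, neither a graph-by-graph comparison nor the model selection threshold of the edge-by-edge class has been obtained.

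In this paper, we obtain both. There are three main findings.

1. The risk constant of SRIG is a fractional domination number, and it never exceeds the best edge-by-edge constant. A version of this comparison holds for all decomposable graphical models, with no bound on the condition number.
2. The best edge-by-edge selection threshold is exactly half that of the Lasso for a large class of graphs. The lower bound extends to correlated designs with $p\gg n$.
3. The selection threshold of SRIG has an exact combinatorial formula. It is much smaller than the edge-by-edge threshold on large cliques. With equal weights, it is twice as large on regular graphs of large girth.

Section 2 defines the classes of penalties. Section 3 states the plank theorem, and Section 4 gives the statistical results. Section 5 contains examples, and Section 6 concludes. All proofs of theorems are in the Supplementary Material.

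## 2 Motivation and Methodology

Consider the model $Y=X\beta^0+\epsilon$ with an $n\times p$ design matrix, and the estimator

$$\hat\beta\in\arg\min_\beta\ \frac1{2n}\|Y-X\beta\|_2^2+f(\beta).\tag{1}$$

The penalty $f$ includes its tuning parameters. It may depend on the predictor graph $G$, the noise level, the sparsity and a fixed design, but not on $Y$. Let $\mathcal N_i$ consist of node $i$ and its neighbors, and put $d_i=|\mathcal N_i|$.

The theory of Yu and Liu (2016) assumes that all neighbors of a useful predictor are useful (their condition (A2)). This says that the support of $\beta^0$ is a union of connected components. We therefore compute exact constants under the following conditions.

(C1) The errors are i.i.d. $N(0,\sigma^2)$.

(C2) $G$ consists of $N$ disjoint copies of a fixed connected graph $H$ with $m\ge2$ nodes, and $\beta^0$ is nonzero on at most $s$ copies, where $s\ge1$.

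(C3) $X^TX/n$ is block diagonal with one block $\Sigma$ for each copy, where $\Sigma$ is a fixed positive definite matrix with unit diagonal.

Write $\|v\|_\Sigma^2=v^T\Sigma v$, and let $E$ be the adjacency matrix of $H$ with ones on the diagonal. We compare three classes.

**Lasso.** Here $f(\beta)=\sum_i\lambda_i|\beta_i|$ with $\lambda_i\ge0$.

**Edge-by-edge.** Here

$$f(\beta)=\sum_i\phi_i(\beta_i)+\sum_{ij\in G}\phi_{ij}(\beta_i,\beta_j),$$

where each term is a finite convex function with $\phi(0)=0$ and $\phi(-x)=\phi(x)$. This class contains all the edge penalties named in Section 1, with arbitrary weights.

**Node-by-node.** Here, for positive $\lambda$ and $\tau_i$,

$$f(\beta)=\lambda\min\Big\{\sum_i\tau_i\|V^{(i)}\|_\Sigma:\ \sum_iV^{(i)}=\beta,\ \operatorname{supp}(V^{(i)})\subseteq\mathcal N_i\Big\}.$$

For $\Sigma=I$ this is SRIG. For other $\Sigma$ it is SRIG with the groups standardized as in Simon and Tibshirani (2012).

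## 3 A Local Plank Theorem

Zero solves (1) exactly when $X^TY/n\in\partial f(0)$. For an edge-by-edge penalty, $\partial f(0)$ is a Minkowski sum of sets lying in coordinate planes. To absorb the noise, it must be wide in the coordinate directions. The next theorem shows that it then contains a point whose coordinates are all large at once. A signal near that point is missed.

**Theorem 1** Let $K=\sum_eK_e\subset R^m$ be a finite Minkowski sum. Each index $e$ is a subset of $\{1,\dots,m\}$, and $K_e=-K_e$ is a nonempty compact convex set of vectors supported on $e$. Put $W_i=\max_{u\in K}u_i$. Suppose $w_1,\dots,w_m>0$ satisfy $\sum_{i\in e}w_i\le1$ for every $e$. Then, for every $c\in R^m$, there is $u\in K$ with

$$|u_i-c_i|\ge w_iW_i\quad\text{for all } i.$$

*Remark 1.* The case of one summand is the plank theorem of Ball (1991), which requires $\sum_{i=1}^mw_i\le1$. For an edge-by-edge penalty, that theorem allows $w_i=1/m$, while Theorem 1 allows $w_i=1/2$. Our proof uses the lemma of Bang (1951) and Ball's idea of symmetrizing a matrix. The additional step is to symmetrize all summands with one common scaling.

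## 4 Theoretical Properties

### 4.1 Estimation and Prediction

For each class, define

$$\rho=\inf_\nu\left(\frac{\max_{\|v\|_\Sigma=1}\nu(v)}{\min_{\|v\|_\Sigma=1}\nu(v)}\right)^2,$$

where $\nu$ ranges over the norms on $R^m$ that belong to the class for the graph $H$. Denote the three values by $\rho_{\rm Lasso}$, $\rho_{\rm edge}$ and $\rho_{\rm node}$. This number governs the whole class, including penalties such as GRACE that are not norms.

**Theorem 2** Assume (C2) with $N/s\to\infty$, and fix one of the three classes.

(a) Under (C1) and (C3),

$$\inf_f\sup_{\beta^0}\frac1n\mathbb E\|X(\hat\beta-\beta^0)\|_2^2=(\rho+o(1))\frac{2\sigma^2s\log(N/s)}n .$$

(b) Suppose instead that $\epsilon=0$, that the rows of $X$ are i.i.d. $N(0,I_N\otimes\Sigma)$, and that $f$ does not depend on $X$. Say that $\beta^0$ is recovered if it is the unique minimizer of $f$ subject to $X\beta=Y$. Fix $\eta\in(0,1)$ and put $n^*=2\rho s\log(N/s)$. If $n\ge(1+\eta)n^*$, some penalty in the class recovers each $\beta^0$ with probability tending to 1. If $n\le(1-\eta)n^*$, every penalty in the class has a $\beta^0$ that it recovers with probability tending to 0.

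*Remark 2.* The proof of (a) balances noise against bias, in the spirit of Bellec (2018). The agreement of (a) and (b) is an instance of the link between denoising and recovery described by Donoho et al. (2013). Part (b) shows that the same constants apply when $p\gg n$.

Let $\alpha(H)$ be the independence number of $H$, and let $\mu(H)$ be its matching number. The fractional domination number is

$$\gamma_f(H)=\min\{\mathbf 1^Tx:\ x\ge0,\ Ex\ge\mathbf 1\}.$$

A *corona* is obtained from a graph by attaching one new leaf to every node. A graph is *chordal*, or decomposable, if it has no induced cycle of length at least four.

**Theorem 3** (a) If $\Sigma=I$, then

$$\rho_{\rm node}=\gamma_f(H)\le\alpha(H)\le\rho_{\rm edge}\le m-\mu(H)<m=\rho_{\rm Lasso}.$$

Moreover, $\rho_{\rm node}=\rho_{\rm edge}$ if and only if $H$ is a corona.

(b) If $H$ is chordal and $(\Sigma^{-1})_{ij}=0$ whenever $E_{ij}=0$, then

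$$\rho_{\rm node}\le\alpha(H)\le\rho_{\rm edge}.$$

In both cases, equal weights attain $\rho_{\rm node}$.

*Remark 3.* Fractional covers appear as the combinatorial counterpart of latent group norms in Obozinski and Bach (2012). Here they give the exact risk. The prediction bound of Yu and Liu (2016) is instead proportional to $K_{G,\tau}$, the largest number of neighborhoods needed in an optimal decomposition of a vector with the true support.

The difference can be large. Let all $d_i=d$ and $\tau_i=1$, and take $\beta=Ex$ with $x>0$ generic. Every decomposition costs at least $\mathbf 1^T\beta/\sqrt d$, with equality exactly when each $V^{(i)}$ is a nonnegative multiple of the $i$th column of $E$. Hence $K_{G,\tau}\ge s\operatorname{rank}(E)$ when $s$ copies are active. For invertible $E$ this is $sm$, the same factor as for the Lasso. The true factor is $s\gamma_f(H)=sm/d$.

*Remark 4.* Part (b) needs the graph to describe the precision matrix. Let $H$ be a path with $m\ge19$, and let $\Sigma$ be proportional to $I-(1-\delta)\mathbf 1\mathbf 1^T/m$. Then $\rho_{\rm edge}<\rho_{\rm node}$ for small $\delta>0$, as shown in Section S7.

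### 4.2 Model Selection Consistency

We begin with a lower bound that allows any graph, connected or not. Conditions (C2) and (C3) are replaced by the following one.

(C4) Each column has $\|X_j\|_2^2=n$. There are disjoint nonempty sets $S_1,\dots,S_N$ with $N\to\infty$ and $\max_l|S_l|=o(\log N)$. Each $X_{S_l}$ has full column rank. The largest cosine between vectors from the column spaces of two different $X_{S_l}$ tends to 0.

Correlations within a set are otherwise unrestricted. The condition allows $p\gg n$. For example, it holds with high probability for normalized Gaussian designs with independent blocks of fixed size and $\log N=o(n)$. Put $t_N=\sigma\sqrt{2\log N/n}$.

**Theorem 4** Assume (C1) and (C4). Let $f$ be a sum of finite even convex functions, each vanishing at 0 and involving at most $q$ coefficients. Suppose that, when $\beta^0=0$, zero solves (1) with probability at least $1/2$. Then there are $l$ and $\beta^0$ supported in $S_l$ such that

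$$\min_{i\in S_l}\big|X_i^TX\beta^0/n\big|\ge(1-o(1))\,t_N/q\tag{2}$$

and, with probability tending to 1, no solution of (1) has the support of $\beta^0$. If $f$ depends only on $|\beta_1|,\dots,|\beta_p|$, the conclusion also holds with (2) replaced by $\min_{i\in S_l}|\beta_i^0|\ge(1-o(1))t_N/q$.

*Remark 5.* The quantities in (2) are the marginal covariances that motivate SRIG. For an orthonormal design they equal the coefficients. Edge-by-edge penalties have $q=2$.

For exact thresholds, assume (C1)–(C3) with $\Sigma=I$, $s$ fixed and $N\to\infty$. Consider the vectors $\beta^0$ whose support is a union of at most $s$ components, possibly none, and whose nonzero entries are at least $bt_N$ in absolute value. The *selection threshold* of a class is the infimum of those $b$ for which some sequence of its penalties satisfies

$$P(\operatorname{supp}\hat\beta=\operatorname{supp}\beta^0)\to1$$

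uniformly over these vectors. Denote the three thresholds by $b_{\rm Lasso}$, $b_{\rm edge}$ and $b_{\rm node}$.

**Theorem 5** We have $b_{\rm Lasso}=1$ and $1/2\le b_{\rm edge}\le1/\sqrt2$. If $H$ contains a cycle of length at least four, not necessarily induced, then $b_{\rm edge}=1/2$. If $H$ is such a cycle or has minimum degree at least three, this value is attained by multiples of

$$\sum_{ij\in G}\max\left\{\frac{|\beta_i|}{d_i-1},\frac{|\beta_j|}{d_j-1}\right\}.\tag{3}$$

Penalty (3) is a limiting case $\gamma=\infty$ of the weighted penalties of Pan et al. (2010).

We now turn to SRIG. Fix weights $\tau$ on $H$ with $\min_i\tau_i=1$ and use them on every copy. Let $b(H,\tau)$ be the threshold when only $\lambda$ is tuned. Call $x\in(0,\infty)^m$ a *packing* if $(Ex)_i\le\tau_i^2$ for all $i$. The coordinates of a packing that can still be increased form the set

$$T(x)=\{j:\ (Ex)_i<\tau_i^2\text{ for all }i\in\mathcal N_j\}.$$

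**Theorem 6** (a) The threshold of SRIG satisfies

$$b(H,\tau)^2=\sup\Big\{\min_{j\in T(x)}x_j:\ x\text{ is a packing and }T(x)\ne\emptyset\Big\}.$$

(b) Suppose $H$ has a node $j$ such that distinct paths of length at most four from $j$ have distinct endpoints. Suppose also that all nodes at distance one or two from $j$ have degree at least two. Then $b(H,\mathbf 1)=1$.

(c) With arbitrary weights, which may vary with $N$ and between copies, $b_{\rm node}\ge(\max_id_i)^{-1/2}$.

*Remark 6.* Let $H$ be $D$-regular with $D\ge2$ and girth at least nine. Equally weighted SRIG divides the risk of the Lasso by $D+1$. For model selection, however, it needs as many observations as the Lasso, and four times as many as penalty (3). On cycles of length at least four, no weights close the gap, since $1/\sqrt3>1/2$.

## 5 Examples

Table 1 evaluates the results for three families. The first two are the graphs of the block diagonal and banded examples of Yu and Liu (2016). The bound $\rho_{\rm edge}\ge m/4$ follows by applying Theorem 1 to the dual ball, and is not claimed to be sharp. For bipartite graphs, König's theorem gives $\alpha=m-\mu$, so Theorem 3 determines $\rho_{\rm edge}$.

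**Table 1.** Constants for $\Sigma=I$. Smaller is better. The Lasso has $\rho=m$ and $b=1$.

| $H$ | $\rho_{\rm node}$ | $\rho_{\rm edge}$ | $b(H,\mathbf 1)$ | $b_{\rm edge}$ |
|---|---|---|---|---|
| Complete, $m\ge4$ | $1$ | $\ge m/4$ | $m^{-1/2}$ | $1/2$ |
| Path, $m\ge4$ | $\lceil m/3\rceil$ | $\lceil m/2\rceil$ | $1$ | $\le1/\sqrt2$ |
| Bipartite, $D$-regular, $D\ge2$, girth $\ge10$ | $m/(D+1)$ | $m/2$ | $1$ | $1/2$ |

## 6 Conclusion

The preference for using a predictor graph node-by-node is justified for worst-case risk, against every even convex edge-by-edge competitor. For model selection, neither approach dominates. Edge-by-edge penalties can halve the required signal strength but can do no better, while the gain of SRIG depends strongly on the graph.

These results do not cover nonconvex penalties or weights computed from the response, including the adaptive weights recommended by Yu and Liu (2016). The exact constants are for components of fixed size. We do not know whether $\rho_{\rm node}\le\rho_{\rm edge}$ holds for every nondecomposable Gaussian graphical model.

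## Supplementary Material

Throughout, $h_K(v)=\max_{u\in K}\langle u,v\rangle$. An even convex function that vanishes at 0 is nonnegative. Subdifferentials of finite convex functions add.

### S1 Proof of Theorem 1

We first recall Bang's lemma. Let $S$ be symmetric, and let $\zeta\in\{-1,1\}^m$ maximize $\zeta^TS\zeta-2a^T\zeta$. Changing the sign of $\zeta_i$ cannot increase this value, so

$$\zeta_i\big((S\zeta)_i-a_i\big)\ge S_{ii}\quad\text{for all }i.\tag{4}$$

For each $e$, let $M_e$ be the $e\times e$ matrix whose $i$th column is a point of $K_e$ with largest $i$th coordinate. Then $\sum_{e\ni i}(M_e)_{ii}=W_i$, and $M_ex\in K_e$ whenever $\|x\|_1\le1$. Let $D=\operatorname{diag}(w)$, with principal submatrices $D_e$. For a family $Q=(Q_e)$ of $e\times e$ matrices of operator norm at most 1, put

$$A(Q)=\sum_eM_eD_e^{1/2}Q_eD_e^{1/2},$$

where each summand is padded with zeros. For every sign vector $\zeta$, the Cauchy–Schwarz inequality gives

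$$\|D_e^{1/2}Q_eD_e^{1/2}\zeta_e\|_1\le\sum_{i\in e}w_i\le1.$$

Thus $A(Q)\zeta\in K$.

Fix $0<\eta<1/m$, and let $\theta$ range over the probability vectors with all $\theta_i\ge\eta$. The function

$$F(\theta,Q)=\sum_i\theta_i\big(A(Q)_{ii}-w_iW_i\big)$$

is affine in each argument, and both domains are compact and convex. It therefore has a saddle point $(\theta^*,Q^*)$, minimizing in $\theta$ and maximizing in $Q$. Put $A=A(Q^*)$ and $\Theta=\operatorname{diag}(\theta^*)$.

Since $F=0$ when all $Q_e=I$, we have $F(\theta,Q^*)\ge0$ for every $\theta$. Taking $\theta_k=\eta$ for all $k\ne i$ gives $A_{ii}\ge w_iW_i-O(\eta)$.

Next, $Q_e^*$ maximizes $\operatorname{tr}(B_eQ_e)$, where $B_e=D_e^{1/2}\Theta_eM_eD_e^{1/2}$. For skew-symmetric $Z$, differentiating along the feasible curve $Q_e^*\exp(tZ)$ gives $\operatorname{tr}(B_eQ_e^*Z)=0$. So each $B_eQ_e^*$ is symmetric, and hence so is

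$$D\Theta A=\sum_eD_e^{1/2}B_eQ_e^*D_e^{1/2}.$$

Apply (4) with $S=D\Theta A$ and $a=D\Theta c$, and divide by $w_i\theta_i^*>0$. The point $u=A\zeta\in K$ satisfies $|u_i-c_i|\ge w_iW_i-O(\eta)$ for all $i$. Let $\eta\to0$ and use the compactness of $K$. ∎

### S2 Proof of Theorem 2

Give each copy of $R^m$ the inner product $u^T\Sigma v$. Write $|\cdot|$ for its norm, and take subgradients and support functions with respect to it. The penalty splits over components as $f=\sum_lf_l$. Put $L=\sqrt{2\log(N/s)}$.

In (a), rescale so that $\sigma^2/n=1$. Then $\hat\beta_l=P_l(\beta_l^0+z_l)$, where $z_l$ is standard Gaussian and $P_l$ is the proximal map of $f_l$. This map is 1-Lipschitz, and the loss is $\sum_l|\hat\beta_l-\beta_l^0|^2$. In (b), $X$ is a standard Gaussian map for this inner product.

*Upper bounds.* Choose a norm in the class with $|v|\le\nu(v)\le R|v|$, where $R^2$ is arbitrarily close to $\rho$. Take $f_l=\lambda\nu$ with $\lambda=(1+\delta)L$ and $\delta>0$ small. All subgradients of $f_l$ have norm at most $R\lambda$, and $\partial f_l(0)$ contains the ball of radius $\lambda$. Therefore

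$$\Delta:=\mathbb E\operatorname{dist}^2(z,\partial f(\beta^0))\le s(\sqrt m+R\lambda)^2+N\,\mathbb E(|z_1|-\lambda)_+^2 .$$

The last term is $O(N\lambda^me^{-\lambda^2/2})=o(s)$. The proximal map sends $\beta^0+g$ to $\beta^0$ for each $g\in\partial f(\beta^0)$. So the risk is at most $\Delta$, which gives the upper bound in (a).

By Corollary 3.3 and Proposition 3.6 of Chandrasekaran et al. (2012), if $n\ge\Delta+1$, the recovery probability is at least $1-\exp\{-(\mathbb E\chi_n-\sqrt\Delta)^2/2\}$. This gives the first half of (b).

*Lower bound in (a).* We may assume that the worst-case risk is at most $2\rho sL^2$. Taking $\beta^0=0$, we find at least $N/2\ge s$ components with

$$\mathbb E|P_l(z_l)|^2\le4\rho L^2e^{-L^2/2}.$$

Fix one of them, and fix $\delta\in(0,1)$. For large $L$, we have $|P_l(y)|\le2$ whenever $|y|\le(1-\delta)L$. Otherwise $|P_l|>1$ on the unit ball around $y$. That ball has Gaussian measure at least $c_m\exp\{-((1-\delta)L+1)^2/2\}$, contradicting the last display.

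Write $f_l=\sum_e\phi_e$ with at most $m^2$ terms. For the Lasso and SRIG, use the single term $f_l$. Let $K_e$ be the convex hull of the subgradients of $\phi_e$ at points of norm at most 2, and put $K=\sum_eK_e$. These sets are compact and symmetric, and $h_K$ belongs to the class.

For $|y|=(1-\delta)L$, we have $y-P_l(y)\in\partial f_l(P_l(y))\subseteq K$. Hence $h_K(v)\ge r|v|$ with $r=(1-\delta)L-2$. By the definition of $\rho$, a point $u_0\in K$ of largest norm has $|u_0|\ge r\sqrt\rho$.

Let $g\in\partial\phi_e(x)$ with $|x|\le2$. Since $K_e\subseteq K$, we have $|g|\le|u_0|$, and so

$$\phi_e(v)\ge\langle g,v-x\rangle\ge\langle g,v\rangle-2|u_0|.$$

The resulting bound extends to all $g\in K_e$ by convexity. Summing over $e$ gives $f_l(v)\ge\langle u_0,v\rangle-2m^2|u_0|$. As $f_l\ge0$, the same inequality holds with $u_0$ replaced by $u=r\sqrt\rho\,u_0/|u_0|$.

For $v=P_l(u)$ we have $u-v\in\partial f_l(v)$, and thus $f_l(v)\le\langle u-v,v\rangle$. Combining the two inequalities gives $|P_l(u)|^2\le2m^2|u|$. Consequently,

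$$\mathbb E|P_l(u+z_l)-u|\ge|u|-|P_l(u)|-\sqrt m=(1-\delta-o(1))\sqrt\rho\,L.$$

Place such a signal on each of $s$ of these components, and let $\delta\to0$.

*Lower bound in (b).* Here $n<p$ eventually, so $f\equiv0$ recovers nothing. Assume $f\not\equiv0$. Let $K_l=\partial f_l(0)$, whose support function belongs to the class. Let $r_l=\min_{|a|=1}h_{K_l}(a)$, attained at $a_l$. Order the components so that $r_1\ge r_2\ge\cdots$, and put $r=r_s$.

If $r>0$, choose for each $l\le s$ a unit vector $\beta_l^0$ with $f_l(\beta_l^0)\ge h_{K_l}(\beta_l^0)\ge r\sqrt\rho$. If $r=0$, choose $\beta^0$ supported on one component with $f(\beta^0)>0$. In either case, at least $N/2$ inactive components have $r_l\le r$.

Recovery requires a vector $\xi\in R^n$ with $X^*\xi\in\partial f(\beta^0)$, where $X^*$ is the adjoint of $X$. In particular, $\langle X_la_l,\xi\rangle\le r$ on those inactive components, where $X_l$ is the $l$th block of $X$. The vectors $X_la_l$ are i.i.d. $N(0,I_n)$.

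We use the $\varepsilon$-net theorem (Blumer et al. (1989)). For an absolute constant $C$, a sample of at least $C\pi^{-1}\{(n+1)\log(2/\pi)+\log(2/\delta)\}$ i.i.d. points in $R^n$ meets every halfspace of probability at least $\pi$, except with probability $\delta$. Take $\pi=P(N(0,1)\ge(1-\eta/4)L)$. Then $N\pi\ge se^{cL^2}$ for some $c>0$, whereas $n\log(2/\pi)=O(sL^4)$. So, with probability tending to 1, every such $\xi$ satisfies

$$(1-\eta/4)L\|\xi\|_2\le r.$$

If $r=0$, this forces $0\in\partial f(\beta^0)$, contradicting $f(\beta^0)>0$. If $r>0$, then

$$sr\sqrt\rho\le f(\beta^0)\le\langle\xi,X\beta^0\rangle\le\|\xi\|_2\|X\beta^0\|_2 .$$

Hence $\|X\beta^0\|_2^2/s\ge(1-\eta/2)n^*$. The left side has the $\chi_n^2$ distribution, so this event has probability tending to 0. ∎

### S3 Proof of Theorem 3

Keep the inner product of Section S2. Let $\Pi_i$ be the orthogonal projection onto the vectors supported on $\mathcal N_i$. With $\lambda=1$, the dual ball of the node-by-node norm is $\{u:|\Pi_iu|\le\tau_i\text{ for all }i\}$, as in Obozinski et al. (2011). Its inradius is $\min_i\tau_i$. So equal weights are optimal, and

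$$\rho_{\rm node}=\max\{|u|^2:\ |\Pi_iu|\le1\text{ for all }i\}.\tag{5}$$

Let $\nu\ge|\cdot|$ be an edge-by-edge norm. Replacing its terms by their directional derivatives at 0, we may take them to be seminorms. Let $J$ be an independent set, and let $v$ have independent random signs on $J$ and zeros elsewhere. No term involves two nodes of $J$, so $\nu(v)\ge|J|$. Also $\mathbb E|v|^2=|J|$. Therefore

$$\max_{v\neq0}\nu(v)^2/|v|^2\ge|J|.\tag{6}$$

This proves $\rho_{\rm edge}\ge\alpha(H)$ for every $\Sigma$.

*Part (a).* With $x_j=u_j^2$, problem (5) becomes $\max\{\mathbf 1^Tx:x\ge0,\ Ex\le\mathbf 1\}$. By linear programming duality, its value is $\gamma_f$. A maximal independent set is dominating, so $\gamma_f\le\gamma\le\alpha$, where $\gamma$ is the domination number.

Partition the nodes into the pairs of a maximum matching and singletons. The sum of the Euclidean norms of these $m-\mu$ parts shows that $\rho_{\rm edge}\le m-\mu$. The same two bounds for the graph without edges give $\rho_{\rm Lasso}=m$.

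For a corona, the indicator of the attached leaves is feasible in the linear program, and $\mu=m/2$. Hence both constants equal $m/2$.

Conversely, suppose $\rho_{\rm edge}=\gamma_f$, so that both equal $\gamma$ and $\alpha$. Each term of a norm is bounded by that norm, so compactness gives an optimal $\nu$ with $|v|\le\nu(v)\le\sqrt\alpha|v|$. Let $J$ be a maximum independent set, and let $\nu_0$ be the sum of the terms that involve no node of $J$. For $x$ supported outside $J$ and $t>0$, convexity of $\nu-\nu_0$ gives

$$\alpha+t\nu_0(x)\le\tfrac12\{\nu(\mathbf 1_J+tx)+\nu(\mathbf 1_J-tx)\}\le\sqrt{\alpha(\alpha+t^2|x|^2)}.$$

Letting $t\to0$ shows that $\nu_0=0$. Thus no nonzero term involves two nodes outside $J$, and (6) applies to the complement of $J$. We obtain $\alpha\ge m-\alpha$, and so $\gamma\ge m/2$.

A connected graph on $m\ge2$ nodes has $\gamma\le m/2$, with equality only for coronas and the 4-cycle (Payan and Xuong (1982); Fink et al. (1985)). The 4-cycle is excluded because it has $\gamma_f=4/3<2=\alpha$.

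*Part (b).* A chordal graph can be ordered so that each set $C_j=\{k\in\mathcal N_j:k\ge j\}$ is a clique. In this order, Cholesky factorization creates no fill-in (Rose (1970)). So $\Sigma^{-1}=\sum_j\ell_j\ell_j^T$ with $\ell_j$ supported on $C_j$, and the $\ell_j$ form an orthonormal basis for our inner product.

Scan the nodes in order, and put a node in $J$ if it has no neighbor already in $J$. Then $J$ is independent, and every node $j$ lies in $C_a$ for some $a\in J$. Put $i(a)=\max C_a$. If $j\in C_a$, then $i(a)\in C_j$, and so $C_j\subseteq\mathcal N_{i(a)}$. Bessel's inequality now gives

$$|u|^2=\sum_j\langle u,\ell_j\rangle^2\le\sum_{a\in J}|\Pi_{i(a)}u|^2 .$$

By (5), $\rho_{\rm node}\le|J|\le\alpha$. ∎

### S4 Proof of Theorem 4

From here on, we use the standard inner product. Let $K_l$ be the projection of $\partial f(0)$ onto the coordinates in $S_l$, and put $\Gamma_l=X_{S_l}^TX_{S_l}/n$. Let $r_l=\min\{h_{K_l}(v):v^T\Gamma_lv=1\}$, attained at $v_l$.

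If $\beta^0=0$ and zero solves (1), then $\epsilon^TX_{S_l}v_l/n\le r_l$ for all $l$. These variables are $N(0,\sigma^2/n)$, and their correlations tend uniformly to 0. By Slepian's comparison with equicorrelated variables, their maximum is at least $(1-o_P(1))t_N$. Hence some $l$ has $r:=r_l\ge(1-o(1))t_N$. For this $l$,

$$K_l\supseteq\{r\Gamma_l^{1/2}z:\ \|z\|_2\le1\}.\tag{7}$$

In particular, every coordinate reaches $r$ on $K_l$. The set $K_l$ is a sum of symmetric compact convex sets, each supported on at most $q$ coordinates. Theorem 1 gives $u\in K_l$ with all $|u_i|\ge r/q$.

Choose $\eta\to0$ with $\eta^2\log N/|S_l|\to\infty$. Set $\beta_{S_l}^0=(1-\eta)\Gamma_l^{-1}u$, with zeros elsewhere. Then (2) holds, and

$$X_{S_l}^TY/n=(1-\eta)u+\sigma n^{-1/2}\Gamma_l^{1/2}z$$

with $z$ standard Gaussian. By (7) and convexity, this vector lies in $K_l$ with probability tending to 1. On that event, every $v$ supported in $S_l$ satisfies $f(v)\ge Y^TXv/n$. The objective in (1) at such a $v\ne0$ exceeds its value at zero by at least $\|Xv\|_2^2/(2n)>0$. So no solution has the support of $\beta^0$.

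If $f$ depends only on absolute values, then $K_l$ is invariant under sign changes. It therefore contains the cube with vertices $r\zeta/q$. By (4) with $S=\Gamma_l^{-1}$ and $a=0$, some sign vector has $|(\Gamma_l^{-1}\zeta)_i|\ge(\Gamma_l^{-1})_{ii}\ge1$ for all $i$. Repeat the argument with $u=r\zeta/q$. ∎

### S5 Proof of Theorem 5

Theorem 4 gives $b_{\rm edge}\ge1/2$ and $b_{\rm Lasso}\ge1$. Soft thresholding at $(1+\eta)t_N$, for arbitrarily small $\eta>0$, gives $b_{\rm Lasso}\le1$.

Take edge weights $c_e\ge0$ on $H$ such that $\theta_i=\sum_{e\ni i}c_e>0$ for all $i$. Let $c(T)$ be the total weight of the edges meeting a node set $T$. Define

$$\nu(v)=\sum_{ij}c_{ij}\max\{|v_i|/\theta_i,|v_j|/\theta_j\},\qquad C=\max_{T\ne\emptyset}\|\theta_T\|_2/c(T).$$

We claim that multiples of $\nu$ achieve a threshold of at most $C/2$. With $T_r=\{i:|v_i|>r\theta_i\}$, the triangle inequality gives

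$$\|v\|_2\le\int_0^\infty\|\theta_{T_r}\|_2\,dr\le C\int_0^\infty c(T_r)\,dr=C\nu(v).\tag{8}$$

Use $\lambda\nu$ on each component, with $\lambda=(1+\eta)Ct_N$, and put $y=X^TY/n$. With probability tending to 1, the noise in $y$ has norm at most $(1+\eta)t_N$ on every component. By (8), all inactive components are then estimated by zero.

On an active component, suppose $T=\{i:\hat\beta_i=0\}$ is nonempty. The vector $y-\hat\beta$ is a subgradient of $\lambda\nu$ at $\hat\beta$. An edge with exactly one end in $T$ contributes nothing at that end. Therefore

$$\sum_{i\in T}\theta_i|y_i|\le\lambda\sum_{e\subseteq T}c_e\le\frac\lambda2\sum_{i\in T}\theta_i .$$

This is impossible if all $|y_i|>\lambda/2$. The noise on the active components is $o_P(t_N)$, so the claim follows. It remains to bound $C$.

*Unit weights.* Let $k=c(T)$, and let $k_0$ be the number of edges inside $T$. Let $k_1$ be the number of ordered pairs of edges that both meet $T$ but share no node of $T$. Summing over ordered pairs of edges that meet $T$,

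$$\|\theta_T\|_2^2=\sum_{e,e'}|e\cap e'\cap T|=k^2+k_0-k_1 .$$

Since $k_0\le k\le k^2$, we always have $C\le\sqrt2$.

Now let $H$ have minimum degree at least three, or be a cycle of length at least four. If $|T|\ge3$ and $e\subseteq T$, a third node of $T$ lies on an edge disjoint from $e$. Hence $k_1\ge k_0$. If $|T|\le2$, then either $k_0=0$ or $T$ is an edge. In the latter case, one further edge at each end shows that $k_1\ge1=k_0$. Thus $C\le1$, which proves the statement about (3).

*Graphs containing a cycle of length at least four.* Give the edges of the cycle weight 1. For each node at distance $k\ge1$ from the cycle, give weight $\delta^k$ to one edge leading closer to it. Give all other edges weight 0.

Let $T'$ consist of the nodes of $T$ nearest to the cycle, at distance $k$. If $k=0$, then $\|\theta_T\|_2=2\sqrt{|T'|}+O(\delta)$, and $c(T)\ge2\sqrt{|T'|}$ by the cycle case. If $k\ge1$, then $\|\theta_T\|_2=\delta^k(\sqrt{|T'|}+O(\delta))$ and $c(T)\ge\delta^k|T'|$. So $C\le1+O(\delta)$. Let $\delta\to0$. ∎

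### S6 Proof of Theorem 6

*Part (a).* Denote the supremum by $b_*^2$. Work on one component and rescale so that $\lambda=1$. Then $\hat\beta=y-u$, where $u$ is the projection of $y$ onto $\{u:\|u_{\mathcal N_i}\|_2\le\tau_i\text{ for all }i\}$. By the Karush–Kuhn–Tucker conditions, a feasible $u$ is this projection if and only if

$$y_j=(1+(E\omega)_j)u_j\quad\text{for all }j,\tag{9}$$

for some $\omega\ge0$ supported on the tight constraints.

Suppose all $|y_j|>b_*$ and $T=\{j:\hat\beta_j=0\}$ is nonempty. By (9), $x_j=u_j^2$ defines a packing, and $T=\{j:(E\omega)_j=0\}$. Decrease the coordinates of $x$ in $T$ slightly, to obtain $x'$. Every neighborhood meeting $T$ becomes slack. Each node outside $T$ lies in some $\mathcal N_i$ with $\omega_i>0$, and that neighborhood misses $T$ and stays tight. So $T(x')=T$ and $\min_{j\in T}x_j'>b_*^2$, a contradiction. Taking $\lambda=(1+\eta)t_N$ as in Section S5 now gives $b(H,\tau)\le b_*$.

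Conversely, let $x$ be a packing with $T(x)\neq\emptyset$. Put $u_j=\sqrt{x_j}$. Let $\omega_i$ be a large constant on the tight constraints and zero elsewhere, and define $y$ by (9). Then $\min_jy_j^2=\min_{j\in T(x)}x_j$.

The projection is continuous, so slack constraints stay slack near $y$. Hence the estimate vanishes on $T(x)$ throughout a neighborhood of $y$. Consistency at $\beta^0=0$ forces $\lambda\ge(1-o(1))t_N$, as in Section S4. The noise on one component is therefore $o_P(\lambda)$, and selection fails at $\beta^0=\lambda y$ with probability tending to 1. Thus $b(H,\tau)\ge b_*$.

*Part (b).* All coordinates of a packing are at most 1, so $b(H,\mathbf 1)\le1$. Let $U_k$ be the set of nodes at distance $k$ from $j$. By assumption, each node of $U_1,\dots,U_4$ has a unique parent, and there are no edges within $U_1$, $U_2$ or $U_3$. Each node of $U_1\cup U_2$ has a child.

Take $0<m^2\delta<\eta<1$. Set $x_j=1-\eta$, set $x=m\delta$ on $U_1$, and set $x=\delta$ elsewhere. All constraints are slack.

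For each $a\in U_2$, choose a child $a'$ and raise $x_{a'}$ until $\mathcal N_a$ is tight. Then $x_{a'}\le1-m\delta$. Every other neighborhood containing $a'$ has all its remaining coordinates equal to $\delta$, so $x$ is still a packing.

Finally, raise the coordinates at distance at least three from $j$, one at a time, as far as possible. The neighborhoods of $j$ and of the nodes in $U_1$ remain slack. Every node other than $j$ now lies in a tight neighborhood. So $T(x)=\{j\}$, and part (a) gives $b(H,\mathbf 1)^2\ge1-\eta$.

*Part (c).* The proof of (7) applies to SRIG as well. With $\Gamma_l=I$, it forces $\lambda\tau_i\ge r$ throughout one component. So $K_l$ contains $u=r(\max_id_i)^{-1/2}\mathbf 1$. The argument of Section S4 with this $u$ gives the bound. ∎

### S7 Verification of Remark 4

The constants $\rho$ are unchanged by scaling, so take $\Sigma=I-(1-\delta)\mathbf 1\mathbf 1^T/m$. A vector $V$ with at most three nonzero entries has $\|V\|_\Sigma^2\ge(1-3/m)\|V\|_1^2/3$. Also $\|\mathbf 1\|_\Sigma^2=\delta m$. Evaluating the equally weighted node-by-node norm at $\mathbf 1$ gives $\rho_{\rm node}\ge(m-3)/(3\delta)$.

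Now consider

$$\nu(v)=\tfrac12\sum_{i<m}\max\{|v_i|,|v_{i+1}|\}+\tfrac12(|v_1|+|v_m|).$$

It dominates penalty (3) for the $m$-cycle, so (8) gives $\nu(v)\ge\|v\|_2\ge\|v\|_\Sigma$. If $\|v\|_\Sigma=1$, then $v=a\mathbf 1+w$ with $|a|\le(\delta m)^{-1/2}$ and $\|w\|_2\le1$. Hence

$$\rho_{\rm edge}\le\Big(\frac{m+1}{2\sqrt{\delta m}}+\sqrt m\Big)^2 .$$

For $m\ge19$ we have $(m+1)^2/(4m)<(m-3)/3$, and the claim follows for small $\delta$. ∎
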